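# The Price of Adversarial Corruptions in Graph Bandits with Hidden Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic graph bandits with adversarial corruptions when the feedback graphs may change over time and are never shown to the agent. With a known graph, the SOG-BARBAT algorithm of Hu and Chen [1] pays $O(C)$ for corruption level $C$, improving an earlier $O(\alpha C)$, where $\alpha$ is the independence number. We show that hiding the graphs brings back exactly this factor $\alpha$. For $K$ arms and $T$ rounds, our algorithm LARC has regret $O(\alpha C+\sqrt{\alpha T\log K})$ without knowing $\alpha$, $C$ or $T$, and its gap-dependent bound involves only $\alpha$ arms. Conversely, an agent that pays much less than $\alpha$ per unit of corruption must pay for all $K$ arms even when no corruption occurs. For graphs with self-loops and $\alpha\le K^{0.99}$, the minimax regret is
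$$\Theta\Big(\sqrt{\alpha T\log K}+\min\{\alpha C,\sqrt{KT}\}+C\Big).$$

## 1 Introduction

In graph bandits [6], pulling an arm reveals the rewards of its out-neighbors in a feedback graph. These side observations let the regret scale with the independence number $\alpha$ instead of the number of arms $K$. Lu et al. [4] allowed an adversary to corrupt the rewards and obtained a corruption term $O(\alpha C)$. Hu and Chen [1] reduced it to $O(C)$ by making the epoch lengths static, which suggests that the factor $\alpha$ was only a defect of the earlier algorithm.

Hu and Chen point out that their algorithm does not need to know $\alpha$. It does need the graph, both to find out-domination sets and to normalize its estimates. Without corruptions, however, the graph is unnecessary: Cohen et al. [5] achieve regret $\widetilde O(\sqrt{\alpha T})$ on changing graphs that are never revealed. This raises a natural question: *does robustness require seeing the graph?*

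In this paper, we show that it does, and we determine the cost of not seeing it. Table 1 compares our bounds with earlier ones. Our contributions are as follows.

- **The LARC algorithm.** We give a parameter-free algorithm for hidden, adaptively chosen, strongly observable graphs. Its corruption term is $O(\alpha C)$, with no logarithmic factor. Even for $C=0$, it removes a factor $\log(KT)$ from the gap-free bound in [5].
- **Necessity of the factor $\alpha$.** Reducing the coefficient of $C$ to $\alpha^{0.99}$ forces regret $\Omega(K\log T/\Delta)$ on an uncorrupted instance with gap $\Delta$, for large $\alpha$ and $T$. This is the regret of discarding all side observations. For small $\Delta$, the result holds even for undirected graphs drawn i.i.d. from a known distribution.
- **Minimax regret.** We determine the minimax regret at every corruption level. The bounds match up to constants for graphs with self-loops and $\alpha\le K^{0.99}$, and up to $O(\sqrt{\log K})$ in general.

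**Related work.** Stochastic bandits with corruptions were introduced by Lykouris et al. [2], whose algorithm runs several elimination layers at different rates. BARBAR [3] lets rejected arms recover, and its analysis discounts old corruptions geometrically. BARBAT [1] gives unused rounds to the estimated best arm and varies the confidence level across epochs. We use all of these ideas. Methods based on Follow-the-Regularized-Leader (FTRL) tolerate corruptions in bandits [7] and graph bandits [8, 9], but they need the graph to importance-weight side observations.

The closest work is [5], which introduced hidden graphs and treated the stochastic and adversarial cases. Our sampler is a version of its AlphaSample procedure with multiplicative weights [15]. Our lower bounds borrow its idea of making side observations uninformative. The construction in [5] correlates edges with rewards and has $\alpha=O(1)$, so it does not exhibit the amplification by $\alpha$ that we establish. Our argument over geometric time windows follows [14, 2]. The rate $\sqrt{\alpha T\log(eK/\alpha)}$ for revealed graphs is due to [11, 12].

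| Graphs | Result | Regret |
|---|---|---|
| Known, fixed, undirected | Elise [4] | $\alpha C+\alpha/\Delta$ |
| Known, fixed | SOG-BARBAT [1] | $C+\alpha/\Delta$, plus a $T$-independent term |
| Shown after each round, self-loops | Exp3-IX [10] | $C+\sqrt{\alpha T}$ |
| Hidden, $C=0$ | Cohen et al. [5] | $\min\{\sqrt{\alpha T},\alpha/\Delta\}$ |
| Hidden, self-loops | Tsallis-INF [7] | $C+\min\{\sqrt{KT},K/\Delta\}$ |
| Hidden | Theorem 1 | $\alpha C+\min\{\sqrt{\alpha T},\alpha/\Delta\}$ |
| Hidden | Theorem 2 | $C+\min\{\sqrt{KT},K/\Delta\}$ |
| Hidden | Lower bound, Theorem 3 | Coefficient $\alpha$ on $C$, or else $K/\Delta$ |
| Hidden | Lower bound, Theorem 4 | $\sqrt{\alpha T}+\min\{\alpha C,\sqrt{KT}\}+C$ |

*Table 1: Comparison of regret bounds. Constants and logarithmic factors are omitted.*

## 2 Preliminaries

There are $K\ge2$ arms and $T\ge2$ rounds. A directed graph on $[K]$ is *strongly observable* if every arm without a self-loop is an out-neighbor of all other arms. Its *independence number* is the largest size of a set with no edge between distinct members.

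**Hidden graph bandits.** Round $t$ proceeds as follows.

1. The adversary, knowing the entire past, chooses a strongly observable graph $G_t$ with independence number at most $\alpha\in[K]$.
2. A reward vector $r_t\in[0,1]^K$ is drawn from a fixed distribution with mean $\mu$, independently of the past and of $G_t$.
3. The adversary sees $r_t$ and chooses $\widetilde r_t\in[0,1]^K$.
4. The agent uses fresh private randomness to pull an arm $I_t$. It observes only the pairs $(k,\widetilde r_{t,k})$ for out-neighbors $k$ of $I_t$ in $G_t$.

**Regret.** Fix an optimal arm $k^*$, which need not be unique. Let $\Delta_k=\mu_{k^*}-\mu_k$, and let $\Delta$ be the smallest positive gap. Let $\mathcal I_d$ contain the $d$ suboptimal arms with the smallest gaps, or all suboptimal arms if there are fewer. With $c_t=\|\widetilde r_t-r_t\|_\infty$, define
$$C=\mathbb E\sum_{t=1}^Tc_t,\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$
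The regret on corrupted rewards, $\widetilde R(T)=\max_k\mathbb E\sum_t(\widetilde r_{t,k}-\widetilde r_{t,I_t})$, satisfies $R(T)\le\widetilde R(T)+2C$.

## 3 Hidden Graph Bandits Robust to Adversarial Corruptions

**Main idea.** Averaging all observations of an arm is unsafe, because the adversary can expose a rarely seen arm precisely when it corrupts that arm. We therefore keep one *layer* for each accuracy $2^{-j}$ and assign rounds to layers at random. A layer uses observations only from its own rounds. Whatever the graphs are, it then receives at most about its proportional share of the corruption.

Within a layer, a sampler called Cover collects $n$ observations of every arm in $O(\alpha(n+\log K))$ calls. An epoch lasts until all samplers finish, so $\alpha$ need not be known. The bias of an estimate depends only on the sampler's call probability and quota. Consequently, $\alpha$ enters the corruption term only once, through the epoch length.

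**Algorithm.** Algorithm 1 presents LARC (**L**ayered **A**rms with **R**ecourse and **C**overing). The sampler Cover$(U,A,n)$, given in Appendix A, pulls arms of $A$ until it has recorded exactly $n$ observations of each arm in $U\subseteq A$. Our main algorithm is the *pooled* mode. The *direct* mode is used in Section 4.1.

> **Algorithm 1: LARC**
>
> Set $\sigma=1$ in pooled mode and $\sigma=K$ in direct mode. Set $L=\lceil\ln(4K)\rceil$ and initial depths $h_k^0=0$. For epochs $m=0,1,\dots$:
>
> 1. Set $N_m=16\sigma L4^m$. For layers $j=0,\dots,m$, set
> $$A_j^m=\{k:h_k^m\ge j\},\qquad\lambda_{m,j}=L+3(m-j),\qquad n_{m,j}=8\cdot4^j\lambda_{m,j}.$$
> 2. Start new samplers in each layer with $|A_j^m|\ge2$. In pooled mode, start Cover$(A_j^m,A_j^m,n_{m,j})$. In direct mode, start Cover$(\{k\},A_j^m,n_{m,j})$ for every $k\in A_j^m$.
> 3. In each round call at most one sampler, choosing each unfinished sampler of layer $j$ with probability $n_{m,j}/N_m$. If none is called, the round is *spare*: pull an arm of maximum depth. Continue until all samplers have finished and at least $N_m$ rounds have passed.
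> 4. Let $\hat\mu_{j,k}$ be the average reward that layer $j$ recorded for arm $k$. The layer *rejects* $k\in A_j^m$ if $\max_{i\in A_j^m}\hat\mu_{j,i}-\hat\mu_{j,k}>2^{-j}$. Layers without samplers reject no arm.
> 5. Let $h_k^{m+1}$ be the smallest index of a layer that rejects $k$. If there is none, set $h_k^{m+1}=\min\{h_k^m+3,\,m+1\}$.

The probabilities in Step 3 sum to at most one, since each layer has at most $\sigma$ samplers and $\sum_jn_{m,j}\le8\cdot4^m(4L+4)/3\le16L4^m$.

**An example showing where the factor $\alpha$ comes from.** In each round, split the arms at random into $\alpha$ cliques. Also mark each arm with probability $1/(\alpha+1)$, and let every arm observe the marked ones. An arm is rarely marked, yet half of its side observations come from rounds in which it is marked, and the agent cannot tell which half. By corrupting only these rounds, the adversary shifts the mean of the arm's side observations by $\Delta$ at cost $O(\Delta/\alpha)$ per round.

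**Regret bound.** The following theorem is proved in Appendix B.1.

**Theorem 1.** *In pooled mode, LARC satisfies both*
$$R(T)=O\big(\alpha C+\sqrt{\alpha T\log K}\big)$$
*and*
$$R(T)=O\Big(\alpha C+\sum_{k\in\mathcal I_\alpha}\frac{\log T\log(KT)}{\Delta_k}+\frac{\alpha\log K}{\Delta}\Big).$$

**Remark 1.** The sum has at most $\alpha$ terms, even for directed graphs. The corresponding sum in [1] has $O(\alpha\log(K/\alpha+1))$ terms. For $C=0$, the sum in [5] has $O(\alpha\log K)$ terms, although each carries only one factor $\log T$.

## 4 Extensions and Lower Bounds

### 4.1 Paying $O(C)$ without self-loops

If all arms have self-loops, an agent can pay $O(C)$ by running a bandit algorithm on its own rewards. Without self-loops this option disappears, and the adversarial problem can be unlearnable even with two arms [5]. Nevertheless, a corruption term $O(C)$ remains achievable. The proof is in Appendix B.1.

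**Theorem 2.** *In direct mode, LARC satisfies*
$$R(T)=O\Big(C+\min\Big\{\sqrt{KT\log K},\ \sum_{\Delta_k>0}\frac{\log T\log(KT)}{\Delta_k}+\frac{K\log K}{\Delta}\Big\}\Big).$$

### 4.2 The factor $\alpha$ is necessary

One might hope to interpolate between Theorems 1 and 2, for example by paying $\sqrt\alpha\,C$ while keeping some benefit from side observations. The next theorem, proved in Appendix B.2, rules this out.

**Theorem 3.** *Let $2\le\alpha\le K$, $T\ge\alpha^4$, $0<\Delta\le1/16$ and $\kappa\ge1$. Suppose an agent satisfies $R(T)\le\kappa C+S$ against every adversary whenever the best arm is unique and all other gaps lie in $[\Delta,2\Delta]$. Then*
$$S\ge\min\Big\{\Delta\sqrt T,\ \frac{(K-1)\ln T}{960\,\Delta}\cdot\frac{\ln\big(\alpha/(88\kappa)\big)}{\ln\alpha}\Big\}.$$
*This holds even if the graphs have all self-loops and are drawn i.i.d. from a known distribution. If $\Delta\le1/(16\alpha)$, they can also be undirected.*

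**Remark 2.** For large $T$, any $\kappa\le\alpha/240$ forces $S=\Omega(K\log T/(\Delta\log\alpha))$. Thus the coefficient of $C$ in Theorem 1 is optimal up to a constant once $K/\alpha$ exceeds a polylogarithmic factor. For $\kappa\le\alpha^{0.99}$ and large $\alpha$, the bound becomes $\Omega(K\log T/\Delta)$. With self-loops, Tsallis-INF attains this with $\kappa=O(1)$ [7].

**Remark 3.** With revealed graphs, FTRL gives guarantees of the form $\widetilde R(T)=O(S+\sqrt{CS})$ with $S=\widetilde O(\alpha/\Delta)$ [8, 9]. Such a guarantee implies $R(T)=O(C+S)$. With hidden graphs and large $\alpha$ and $T$, it therefore requires $S=\Omega(K\log T/\Delta)$.

### 4.3 Minimax regret

Let $R^*$ be the smallest worst-case regret of an agent that knows $K$, $\alpha$, $T$ and an upper bound $C$ on the corruption level. The following theorem is proved in Appendix B.2.

**Theorem 4.** *Let $\alpha\le K\le T$ and $0\le C\le T$. For graphs with all self-loops,*
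$$R^*=\Omega\Big(\sqrt{\alpha T\log(eK/\alpha)}+\min\{\alpha C,\sqrt{KT}\}+C\Big),$$
$$R^*=O\Big(\sqrt{\alpha T\log K}+\min\{\alpha C,\sqrt{KT}\}+C\Big).$$
*If $T\ge\alpha^2K$, the lower bound holds for undirected graphs. For general strongly observable graphs, the upper bound holds with $\sqrt{KT\log K}$ in place of $\sqrt{KT}$.*

**Remark 4.** Up to logarithms, $R^*$ has four regimes as a function of $C$. It is flat until $\sqrt{T/\alpha}$, has slope $\alpha$ until $\sqrt{KT}/\alpha$, is flat again until $\sqrt{KT}$, and then has slope one. For $C=\sqrt{\alpha T}$ and $K\ge\alpha^3$, the regret is about $\alpha$ times larger than if the graphs were shown after each round.

## 5 Conclusion

Hiding the feedback graphs is essentially free in a stochastic environment, but it multiplies the cost of corruption by $\alpha$ for an agent that relies on side observations. LARC attains this cost without knowing any problem parameter other than $K$. Two logarithmic questions remain open: reducing $\log^2T$ to $\log T$ in Theorem 1, and closing the gap between $\log K$ and $\log(eK/\alpha)$ in Theorem 4.

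## Appendix A: The Cover Sampler

> **Algorithm 2: Cover$(U,A,n)$**, where $\emptyset\ne U\subseteq A$ and $|A|\ge2$
>
> Initialize $o_k=0$ for $k\in U$. An arm of $U$ is *pending* while $o_k<n$, and the sampler finishes when no arm is pending. On each call:
>
> 1. Draw a pending *target* $i$ with probability $p_i\propto2^{-o_i}$.
> 2. With probability $1/2$ pull $i$. Otherwise pull a uniform arm of $A\setminus\{i\}$.
> 3. For each observed pending arm $k$, record its reward and increment $o_k$.

We use the Motzkin–Straus theorem [13]: for an undirected simple graph with independence number at most $a$ and any distribution $p$ on its vertices,
$$\sum_kp_k^2+2\sum_{\{i,k\}\text{ an edge}}p_ip_k\ge\frac1a.$$

**Lemma 1.** *Suppose every graph induced on $U$ has independence number at most $a$, and the sampler is called with probability $\pi$ in each round until it finishes. Then it is unfinished after $t$ rounds with probability at most $K2^ne^{-\pi t/(8a)}$. Moreover, each arm is the target at most $2n$ times in expectation.*

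*Proof.* Condition on the past, the current graph and a call. If the target $i$ has a self-loop, pulling $i$ reveals it. Otherwise, pulling any other arm does. Hence the target is observed with probability at least $1/2$, which proves the second claim.

Every other out-neighbor of the target is also observed with probability at least $1/2$. A pending arm $k$ is therefore observed with probability
$$q_k\ge\frac12\Big(p_k+\sum_{i\ne k:\,i\to k}p_i\Big).$$
Applying Motzkin–Straus to the underlying undirected graph gives $\sum_kp_kq_k\ge1/(4a)$.

Let $\Phi=\sum_{k\text{ pending}}2^{-o_k}$. Observing an arm removes at least half of its contribution to $\Phi$. Thus each round multiplies $\Phi$ by at most $1-\pi/(8a)$ in conditional expectation. Initially $\Phi\le K$, and $\Phi\ge2^{-n}$ while the sampler is unfinished. Markov's inequality proves the first claim. ∎

## Appendix B: Proof Details

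### B.1 Proof of Theorems 1 and 2

#### B.1.1 Notations

Set $a=\alpha$ in pooled mode and $a=1$ in direct mode, so that Lemma 1 applies to every sampler. Let $\omega=a\sigma$, which equals $\alpha$ or $K$, respectively.

We continue the game after round $T$ with complete graphs and no corruption. This does not change $R(T)$. Let $\ell_m$ be the length of epoch $m$, let $C_m$ be the sum of $c_t$ over that epoch, and let $\mathcal F_m$ be the full history before it. Then $\sum_m\mathbb EC_m=C$.

In epoch $m$, call layer $j$ *inaccurate* if some estimate satisfies $|\hat\mu_{j,k}-\mu_k|>\frac12 2^{-j}$. Call it *unlucky* if some estimate satisfies
$$|\hat\mu_{j,k}-\mu_k|>\frac38\,2^{-j}+\frac{2C_m}{N_m}.$$
A layer without samplers is neither. Let $\xi_m$ and $\eta_m$ be the largest values of $2^{-j}$ over inaccurate and unlucky layers, respectively, with $\max\emptyset=0$. The definitions give
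$$\xi_m\le\max\{16C_m/N_m,\ \eta_m\}.\tag{1}$$
Finally, set $z_0=0$ and $z_{m+1}=\max\{z_m/8,\xi_m\}$.

#### B.1.2 Lemmas for Proving Theorems 1 and 2

**Lemma 2.** *Conditionally on $\mathcal F_m$, we have $\mathbb E\ell_m\le32aN_m$. In expectation, layer $j$ uses at most $32\omega n_{m,j}$ rounds of the epoch and pulls any given arm at most $2n_{m,j}$ times.*

*Proof.* Each layer has at most $K$ samplers, and $n_{m,j}\ge8L4^j$. For every integer $x\ge0$, Lemma 1 gives
$$\Pr[\ell_m>8aN_m(x+2)]\le\sum_jK^22^{n_{m,j}}e^{-(x+2)n_{m,j}}\le e^{-x}\sum_jK^2e^{-8L4^j}\le e^{-x}.$$
Hence $\mathbb E\ell_m\le8aN_m(2+\sum_{x\ge0}e^{-x})\le32aN_m$. Each round goes to layer $j$ with conditional probability at most $\sigma n_{m,j}/N_m$, which gives the second bound.

By Lemma 1, each arm of $A_j^m$ is a target of the layer at most $2n_{m,j}$ times in expectation. So a given arm is pulled as the target at most $n_{m,j}$ times in expectation. Each of the other $|A_j^m|-1$ targets contributes at most $n_{m,j}/(|A_j^m|-1)$ further expected pulls. ∎

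**Lemma 3.** *Layer $j$ is unlucky in epoch $m$ with probability at most $8^{j-m}$.*

*Proof.* Condition on $\mathcal F_m$ and fix an arm $k$ sampled by the layer. Write $n=n_{m,j}$, $\lambda=\lambda_{m,j}$ and $\pi=n/N_m$. Let $Y_t$ indicate that the layer records arm $k$ in round $t$. All sums below run over rounds of the epoch, and at its end $\sum_tY_t=n$.

Given the past and $G_t$, the variable $Y_t$ is independent of $r_t$. By Hoeffding's lemma,
$$\exp\Big(\theta\sum_tY_t(r_{t,k}-\mu_k)-\frac{\theta^2}8\sum_tY_t\Big)$$
is a nonnegative supermartingale for every $\theta$. Taking $\theta=\pm2^{-j}$ and applying the maximal inequality gives
$$\Pr\Big[\Big|\sum_tY_t(r_{t,k}-\mu_k)\Big|>n2^{-j}/4\Big]\le2e^{-\lambda}.$$

Given also $r_t$ and $\widetilde r_t$, we have $\Pr[Y_t=1]\le\pi$. Since $c_t\in[0,1]$, it follows that $\mathbb Ee^{Y_tc_t}\le e^{2\pi c_t}$. Thus $\exp(\sum_t(Y_t-2\pi)c_t)$ is a nonnegative supermartingale, and
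$$\Pr\Big[\sum_tY_tc_t>2\pi C_m+\lambda\Big]\le e^{-\lambda}.$$

Outside these two events, $|\hat\mu_{j,k}-\mu_k|\le2^{-j}/4+2C_m/N_m+4^{-j}/8$. A union bound over arms gives failure probability at most $3Ke^{-\lambda}\le8^{j-m}$. ∎

**Lemma 4.** *For every epoch $m$ and arm $k$,*
$$2^{-h_{k^*}^m}\le\max\{2^{-m},z_m\},\qquad\Delta_k\le16\max\{2^{-h_k^m},z_m\}.$$

*Proof.* Both claims hold for $m=0$. Write $y_m=2^{-h_{k^*}^m}$. Only an inaccurate layer can reject $k^*$, so
$$y_{m+1}\le\max\{y_m/8,\ 2^{-m-1},\ \xi_m\}.$$
The first claim follows by induction.

For the second claim, let $k\ne k^*$ and define the integer $j$ by
$$2^{-j}=\max\{8\cdot2^{-h_k^{m+1}},\ y_m,\ 2\xi_m\}.$$
We show that $\Delta_k\le2\cdot2^{-j}$. This is trivial for $j\le0$. Otherwise, $j\le h_k^{m+1}-3\le h_k^m$ and $j\le h_{k^*}^m$, so layer $j$ contains both $k$ and $k^*$ in epoch $m$. The layer is accurate because $2^{-j}>\xi_m$, and it does not reject $k$ because $j<h_k^{m+1}$. Hence $\Delta_k\le2\cdot2^{-j}$.

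It remains to substitute $\xi_m\le z_{m+1}$ and $y_m\le\max\{2^{-m},8z_{m+1}\}$, and to use $h_k^{m+1}\le m+1$. ∎

#### B.1.3 Proof for Theorems 1 and 2

For a round $t$ of epoch $m$, let $j_t$ be the layer that is called, with $j_t=m$ for a spare round. A layer pulls only its own arms, and a spare round pulls an arm at least as deep as $k^*$. Lemma 4 therefore gives $\Delta_{I_t}\le16\max\{2^{-j_t},z_m\}$.

By (1), we have $z_m\le\max\{\rho_m,\zeta_m\}$, where
$$\rho_m=\sum_{s<m}8^{s+1-m}\frac{16C_s}{N_s},\qquad\zeta_m=\max_{s<m}8^{s+1-m}\eta_s.$$
Both quantities are $\mathcal F_m$-measurable. Every round with positive regret falls into at least one of three cases.

**Case 1: $\Delta_{I_t}\le16\rho_m$.** By Lemma 2 and $N_m=4^{m-s}N_s$, these rounds contribute at most
$$512a\sum_mN_m\mathbb E\rho_m=O\Big(a\sum_s\mathbb EC_s\sum_{m>s}2^{s-m}\Big)=O(aC).$$

For each of the other two cases we prove a gap-free bound and a gap-dependent bound. Given $\mathcal F_m$, epoch $m$ contains at most $u_m=\min\{32aN_m,T\}$ of the first $T$ rounds in expectation. Splitting the following sum at $4^m\approx T/(\omega L)$ gives
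$$\sum_m2^{-m}u_m=O(\sqrt{\omega LT}).\tag{2}$$

**Case 2: $0<\Delta_{I_t}\le16\zeta_m$.** Lemma 3 gives $\mathbb E\eta_s\le\sum_{j\le s}2^{-j}8^{j-s}\le\frac43 2^{-s}$. Hence $\mathbb E\zeta_m\le4\cdot2^{-m}$, and by (2) these rounds contribute $O(\sqrt{\omega LT})$.

Moreover, this case requires $16\zeta_m\ge\Delta$. So only unlucky layers with $2^j\le16/\Delta$ matter, and the contribution is also at most
$$512a\sum_{j:\,2^j\le16/\Delta}\ \sum_{s\ge j}\ \sum_{m>s}N_m\,8^{s+1-m}\,2^{-j}8^{j-s}
=O\Big(\omega L\sum_{j:\,2^j\le16/\Delta}2^j\Big)=O\Big(\frac{\omega L}{\Delta}\Big).$$

**Case 3: $0<\Delta_{I_t}\le16\cdot2^{-j_t}$.** Since $L\ge3$, each round of epoch $m$ satisfies
$$\mathbb E[2^{-j_t}\mid\text{past}]\le2^{-m}+\sum_{j\le m}2^{-j}\frac{\sigma n_{m,j}}{N_m}\le2^{-m}\Big(1+\frac12\sum_{i\ge0}\frac{1+i}{2^i}\Big)=3\cdot2^{-m}.$$
By (2), these rounds contribute $O(\sqrt{\omega LT})$.

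For the gap-dependent bound, a spare round belongs to this case only if $2^m\le16/\Delta$. Spare rounds therefore contribute at most $\sum_{m:\,2^m\le16/\Delta}512aN_m2^{-m}=O(\omega L/\Delta)$.

For the remaining rounds, let $K_j$ be the number of arms with $0<\Delta_k\le16\cdot2^{-j}$. By Lemma 2, layer $j$ pulls such arms at most $32n_{m,j}\min\{K_j,\omega\}$ times in epoch $m$, in expectation. Only epochs $m\le\log_4T$ meet the horizon, and in these epochs $n_{m,j}=O(4^j\log(KT))$. The contribution is thus
$$O\Big(\log T\log(KT)\sum_{j\ge0}2^j\min\{K_j,\omega\}\Big).$$
Since $\min\{K_j,\omega\}$ counts the arms of $\mathcal I_\omega$ with $2^j\le16/\Delta_k$, the last sum is at most $\sum_{k\in\mathcal I_\omega}32/\Delta_k$.

Adding the three cases proves Theorem 1 with $(a,\omega)=(\alpha,\alpha)$ and Theorem 2 with $(a,\omega)=(1,K)$. ∎

### B.2 Proof of Theorems 3 and 4

#### B.2.1 Notations

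Write $\mathcal N(i)$ for the out-neighborhood of arm $i$, and $\mathrm{kl}$ for the Bernoulli relative entropy. We use the elementary bounds
$$\mathrm{kl}(\tfrac12,\tfrac12+x)\le3x^2,\qquad\mathrm{kl}(\tfrac12+x,\tfrac12)\le4x^2\qquad(|x|\le\tfrac14),$$
and
$$\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2.\tag{3}$$

#### B.2.2 Lemmas for Proving Theorems 3 and 4

**Lemma 5.** *There is a random graph with all self-loops and independence number at most $\alpha$, together with a random set of marked arms and numbers $\gamma,\beta$, such that:*

1. *Each arm is marked with probability $\gamma$.*
2. *For $i\ne k$, given any value of $\mathcal N(i)$ that contains $k$, arm $k$ is marked with probability $\beta$.*
3. *$\gamma/\beta\le4/\alpha$ and $\gamma/\beta^2\le4$.*

*We can take either $\beta=1/2$ with a directed graph, or $\beta\ge1/(2\alpha)$ with an undirected graph. In both cases, $\Pr[k\in\mathcal N(i)]\le4/\alpha$ for $i\ne k$.*

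*Proof.* The final claim follows from Properties 1–3, since $\beta\Pr[k\in\mathcal N(i)]\le\gamma$.

*Directed graphs.* Independently give each arm a uniform color in $[\alpha]$, and independently mark it with probability $\gamma=1/(\alpha+1)$. Put $i\to k$ if the colors agree or $k$ is marked. Color classes are cliques, so the independence number is at most $\alpha$.

Given the color of $i$, the other arms behave independently. Each is marked with probability $\gamma$, and is unmarked but visible from $i$ with probability $(1-\gamma)/\alpha=\gamma$. Thus $\beta=1/2$, and Property 3 follows.

*Undirected graphs.* Let $b=\lceil\alpha/2\rceil$ and $D=2b^2-b+1$. Draw one of two types of graph.

- With probability $2b/D$, the graph is *special*. Colors are independent and uniform in $\{0,\dots,2b-1\}$, and arms of color $0$ are marked.
- With the remaining probability $(2b-1)(b-1)/D$, colors are independent and uniform in $[b]$, and no arm is marked.

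Join two arms if their colors agree or either is marked. The independence number is at most $2b-1\le\alpha$, and $\gamma=1/D$.

If $i$ is marked, then $\mathcal N(i)=[K]$ and $k$ is marked with probability $1/(2b)$.

Now condition on $i$ being unmarked. The graph is then special with probability
$$\frac{2b-1}{(2b-1)+(2b-1)(b-1)}=\frac1b.$$
In both types, the other arms belong to $\mathcal N(i)$ independently with probability $1/b$. So conditioning further on $\mathcal N(i)$ does not change the probability of the type. In a special graph, a neighbor $k$ of $i$ is marked with conditional probability $1/2$. Thus $k$ is again marked with probability $1/(2b)$.

This proves Property 2 with $\beta=1/(2b)$. Property 3 follows from $D\ge b^2$. ∎

From now on, the marked graphs are drawn i.i.d. from Lemma 5. Let $\nu$ have independent Bernoulli rewards with $\mu_k=1/2$. For $0\le\delta\le1/8$, obtain $\nu^k$ from $\nu$ by raising $\mu_k$ to $1/2+2\delta$. On $\nu^k$ we use two attacks, each implemented by randomly changing a reward $1$ of arm $k$ to $0$.

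- *Erasing* lowers the mean of arm $k$ to $1/2$. Its expected cost is $2\delta$ per round.
- *Masking*, used only when $\delta\le\beta/8$, lowers the mean by $2\delta/\beta$ if $k$ is marked and does nothing otherwise. Its expected cost is $2\delta\gamma/\beta\le8\delta/\alpha$ per round.

**Lemma 6.** *In an erased round, and in a masked round with $I_t\ne k$, the feedback has the same law as under uncorrupted $\nu$. In a masked round with $I_t=k$, the relative entropy of the feedback under $\nu$ with respect to the feedback under the attack is at most $60\delta^2$.*

*Proof.* The claim for erasing is immediate. Under masking, the laws of the graph and of the other rewards are unchanged. If $I_t=i\ne k$, then given $\mathcal N(i)\ni k$ and the other rewards, the observation of $k$ is Bernoulli with mean
$$\frac12+2\delta-\beta\cdot\frac{2\delta}{\beta}=\frac12.$$
If $I_t=k$, revealing the graph and the marks can only increase the relative entropy. It is therefore at most $3(2\delta)^2+3\gamma(2\delta/\beta)^2\le60\delta^2$. ∎

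#### B.2.3 Proof for Theorem 3

We may assume $S<\Delta\sqrt T$ and $\alpha>88\kappa$. Take $\delta=\Delta$, which is at most $\beta/8$ under the stated conditions. Let $\nu$ give arm $1$ mean $1/2+\Delta$ and all other arms mean $1/2$. Write $P$ for the law of the agent's history under uncorrupted $\nu$.

Set $t_i=\lceil\sqrt T\rceil\alpha^i$ for $i\ge0$. Since $T/t_0\ge T^{1/4}\ge\alpha$, at least $\ln T/(8\ln\alpha)$ of the windows $(t_i,t_{i+1}]$ lie within the horizon.

Fix such a window and an arm $k\ge2$. Let $Q$ be the law of the history under $\nu^k$ when the adversary erases through round $t_i$, masks during the window, and then stops. The corruption level is at most
$$2\Delta t_i+8\Delta t_{i+1}/\alpha=10\Delta t_i.$$
Since $S\le\Delta t_i$, the regret is at most $\Delta t_i$ under $P$ and at most $11\kappa\Delta t_i$ under $Q$.

Let $E$ be the event that arm $1$ is pulled in at least half of the first $t_{i+1}$ rounds. The agent loses at least $\Delta t_{i+1}/2$ on $E^c$ under $P$, and on $E$ under $Q$. Therefore
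$$P(E)\ge1-\frac2\alpha\ge\frac12,\qquad Q(E)\le\frac{22\kappa}{\alpha}.$$
Let $T_{k,i}$ count the pulls of arm $k$ in the window. Apply the chain rule to the first $t_{i+1}$ rounds. Lemma 6, data processing and (3) give
$$60\Delta^2\,\mathbb E_PT_{k,i}\ge\mathrm{kl}(P(E),Q(E))\ge\frac12\ln\frac{\alpha}{88\kappa}.$$
Finally, $S\ge\Delta\sum_{k\ge2}\sum_i\mathbb E_PT_{k,i}$. Summing over arms and windows proves the theorem. ∎

#### B.2.4 Proof for Theorem 4

**Upper bound.** If $\alpha C\le\sqrt{KT}$, use Theorem 1. Otherwise, with self-loops, run Tsallis-INF on the pulled rewards. It satisfies $\widetilde R(T)=O(\sqrt{KT})$ against adaptive adversaries [7, Theorem 1], so $R(T)=O(\sqrt{KT}+C)$. Without self-loops, use Theorem 2 instead.

**Lower bound.** It suffices to prove each of the three terms separately. Let all arms have mean $1/2$ under $\nu$, and let $P$ be the uncorrupted law of the history. Choose an arm $k$ whose number of pulls $T_k$ satisfies $\mathbb E_PT_k\le T/K\le T/2$. In each case below, $Q$ is the law under $\nu^k$, and the regret is $2\delta(T-\mathbb E_QT_k)$. By Pinsker's inequality,
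$$\mathrm{KL}(P\|Q)\le\tfrac18\quad\Longrightarrow\quad\mathbb E_QT_k\le\tfrac34T\quad\Longrightarrow\quad R(T)\ge\delta T/2.\tag{4}$$

**Case 1: the term $C$.** Take $\delta=C/(8T)$ and erase in every round. The corruption level is at most $C$ and $P=Q$, so (4) applies.

**Case 2: the term $\min\{\alpha C,\sqrt{KT}\}$.** Take
$$\delta=\min\Big\{\frac{\alpha C}{8T},\ \frac1{32}\sqrt{\frac KT}\Big\}$$
and mask in every round. The condition $\delta\le\beta/8$ holds for the directed construction, and for the undirected one if $T\ge\alpha^2K$. The corruption level is at most $C$. By Lemma 6, $\mathrm{KL}(P\|Q)\le60\delta^2T/K\le1/8$, so (4) applies.

**Case 3: the stochastic term.** This rate is known from [11, 12], and we include a proof for our setting. Use no corruption. Under $P$, arm $k$ is observed at most $T/K+4T/\alpha\le5T/\alpha$ times in expectation, so $\mathrm{KL}(P\|Q)\le60\delta^2T/\alpha$. Taking $\delta=\sqrt{\alpha/T}/32$ in (4) settles the case $K<32\alpha$.

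For $K\ge32\alpha$, set
$$\Lambda=\ln\frac K{2\alpha}\ge\ln16,\qquad\delta=\frac1{32}\sqrt{\frac{\alpha\Lambda}T}\le\frac1{32},\qquad s=\Big\lceil\frac T{2\alpha}\Big\rceil\le\frac T\alpha.$$
The event $E=\{T_k\ge s\}$ satisfies $P(E)\le e^{-\Lambda}$ by Markov's inequality. Stop the history at the $s$-th pull of $k$, or at round $T$ if that comes first. The stopped history determines $E$, and under $Q$ it contains at most $s+4T/\alpha\le5T/\alpha$ observations of $k$ in expectation. By (3) and the chain rule,
$$Q(E)\Lambda-\ln2\le16\delta^2\cdot\frac{5T}\alpha\le\frac\Lambda4.$$
Thus $Q(E)\le1/2$. Since $T_k<T/2$ on $E^c$, we obtain $R(T)\ge\delta T/2=\Omega\big(\sqrt{\alpha T\log(eK/\alpha)}\big)$. ∎
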